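# When Does Functional Rectified Flow Exist? Sharp Spectral Thresholds in Hilbert Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Rectified flow in a Hilbert space generates the data distribution provided that its ODE is well posed. For which data and which noise this happens has remained unclear, and the usual remedy is to assume that the data lie in the Cameron–Martin space of the noise. We determine the exact worst-case thresholds, which lie strictly beyond that assumption. For a prescribed Gaussian noise, we give necessary and sufficient conditions on the signal-to-noise spectrum. When the noise may be chosen, every law on an ellipsoid with semi-axes $a_n$ is generated by a well-posed flow from some Gaussian measure if and only if $\sum a_n^2/\log(n+1)<\infty$. For data with covariance spectrum $\lambda_n$, after removing an arbitrarily small fraction of outliers, the condition is $\sum\sqrt{\lambda_n/\log(n+1)}<\infty$. Past these last two thresholds, a single data law defeats every Gaussian noise: the generated sample is independent of its seed. Finally, images of a randomly placed disc admit no well-posed rectified flow from any integrable noise in $L^2$, Gaussian or not.

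## 1 Introduction

Rectified flow [15] turns noise into data by solving an ODE whose drift is the expected velocity of a straight interpolation. Zhang and Scott [20] extended the construction to separable Hilbert spaces. They proved that the flow preserves marginals without the absolute continuity hypothesis of functional flow matching [13], which in practice asks the data to lie in the Cameron–Martin space of the noise.

Their theorem assumes instead that the ODE has a unique solution. The drift is determined by the data and the noise, so this is again a hypothesis on the data, and its content is not known. How far beyond the Cameron–Martin space does the method reach? Can a suitable noise always be found?

We answer both questions, with conditions that are necessary and sufficient over standard classes of data.

* **Prescribed Gaussian noise.** Let $\rho_n$ be the ratio of the data spectrum to the noise spectrum. The Cameron–Martin condition is $\sum\rho_n<\infty$. The exact condition is $\sum_{n\le N}\rho_n=o(\log N)$ for data with bounded coefficients. Under second moment bounds alone it is, up to outliers, $\sum\rho_n/\log(n+1)<\infty$ (Theorem 3).
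* **Best Gaussian noise.** We characterize the ellipsoids and the covariance spectra for which some Gaussian noise always works, and we construct that noise (Theorem 4).
* **Arbitrary noise.** Some simple data cannot be rectified from any integrable noise in the space, even with minibatch or entropic optimal transport couplings (Theorem 5).

Section 2 discusses earlier work. Section 3 states the results, and Section 4 compares them with existing conditions and design rules. Section 5 lists limitations. All proofs are in Appendix A.

## 2 Related work

In finite dimensions, the flow from independent Gaussian noise exists for every target with finite second moment [5], although other couplings can fail to be rectifiable [9].

In infinite dimensions, earlier results give sufficient conditions. Pidstrigach et al. [16] prove well-posedness of the reverse SDE for data that are bounded in the Cameron–Martin space or have a regular density with respect to a Gaussian measure. Yu et al. [19] treat stochastic interpolants under Cameron–Martin hypotheses. The closest result for the ODE is due to Chen and Vanden-Eijnden [4]. They prove well-posedness on $[0,1-\delta]$ for data bounded in the Cameron–Martin space, and for Gaussian data no rougher than the noise. Chen et al. [3] turn the Cameron–Martin inclusion into a rule for selecting Matérn noise, while Li et al. [14] leave its verification to future work. Shikhman [18] proves convergence of discretized flows under Lipschitz bounds uniform in the resolution. Ambrosio and Figalli [1] construct flows on Wiener space under Sobolev and divergence bounds on the drift. None of these works gives a necessary and sufficient condition, or an obstruction valid for all noises.

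Our positive results draw on Gaussian multiplicative chaos [11]. There, a random shift outside the Cameron–Martin space can preserve absolute continuity, a phenomenon formalized by Shamov [17]. We combine the second moment method of signal detection [10] with the Segal–Bargmann transform and with Biggins's use of Cauchy's formula for uniform martingale convergence [2]. Our counterexamples use random codes, the transition of the random energy model [7], and Del Nin's theorem on jump sets [6]. The counting of isolated features in Theorem 5 follows the classical proof that a function of one variable has countably many jumps.

## 3 Spectral thresholds for rectifiability

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $(e_n)_{n\ge1}$, and write $x_n=\langle x,e_n\rangle$. All noise and data laws have finite first moments. We write $\log$ for the logarithm in base 2 and $\ln$ for the natural logarithm.

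### 3.1 Definitions of rectifiable and decoupled data

For a coupling $(X_0,X_1)$ of a noise law $\nu$ and a data law $\mu$, put $X_t=(1-t)X_0+tX_1$. A *version* of the expected velocity is a Borel map $v:[0,1]\times\mathcal H\to\mathcal H$ such that $v(t,X_t)=\mathbb E[X_1-X_0\mid X_t]$ almost surely, for almost every $t$. A *solution* is a continuous curve satisfying

$$z(t)=z(0)+\int_0^t v(r,z(r))\,dr,\qquad t\in[0,1],\tag{1}$$

where the integral is a Bochner integral.

**Definition 1.** The coupling is **a.e. rectifiable** if there are a version $v$ and a Borel map $\Phi:\mathcal H\to C([0,1];\mathcal H)$ with two properties: for $\nu$-almost every $u$, $\Phi(u)$ is the only solution starting at $u$; and $\Phi_t(X_0)\overset d=X_t$ for all $t$.

We say that $\mu$ is *a.e. rectifiable from $\nu$* if this holds for the independent coupling. It is *rectifiable up to outliers* if there are Borel sets $A$, with $\mu(A)$ arbitrarily close to 1, such that $\mu(\cdot\mid A)$ is a.e. rectifiable from $\nu$.

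Rectifiability in the sense of [20] implies a.e. rectifiability, by Theorem 5 there. Our negative results therefore rule it out as well.

A *weak rectified flow* is a random solution $Z$ of (1) with $Z_t\overset d=X_t$ for all $t$. By Fubini's theorem, this notion does not depend on the version. We use the superposition principle in the following form: *every coupling with finite first moments has a weak rectified flow* (see [8] and [20, Corollary 17 and the proof of Theorem 5]).

Given orthogonal projections $P_N$, a *discretized flow* $Z^N$ is a weak rectified flow of $(P_NX_0,P_NX_1)$.

**Definition 2.** A law $\mu$ without atoms **decouples** from $\nu$ if, whenever $\mu(A)>0$, the independent coupling of $\nu$ and $\mu(\cdot\mid A)$ has both of the following properties.

1. Every weak rectified flow has $Z_1$ independent of $Z_0$.
2. If $P_N\to I$ strongly, then $(Z_0^N,Z_1^N)$ converges in law to the independent coupling.

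For decoupled data, no deterministic choice of solutions preserves the marginals, and removing outliers does not help. Moreover, if the discretized flows start from $P_NX_0$, their outputs have no subsequence converging in probability. Such a limit would be both a function of $X_0$ and independent of it.

For a trace-class operator $C=\operatorname{diag}(\lambda_n)$ with $\lambda_n>0$, let $\mathcal P(C)$ be the set of centered laws with covariance $\preceq C$. Let $\mathcal P_b(C)$ be the subset of laws under which $|x_n|\le\sqrt{\lambda_n}$ for all $n$, almost surely.

### 3.2 Prescribed Gaussian noise

Let $Q=\operatorname{diag}(q_n)$ be trace class with $q_n>0$, and set $\rho_n=\lambda_n/q_n$. If $\rho_n\to0$, order the basis so that $\rho_n$ is nonincreasing. If $\rho_n\not\to0$, both conditions below are understood to fail.

**Theorem 3.**

(a) *Every law in $\mathcal P_b(C)$ is a.e. rectifiable from $\mathcal N(0,Q)$ if and only if*
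$$\sum_{n\le N}\rho_n=o(\log N).$$

(b) *Every law in $\mathcal P(C)$ is rectifiable up to outliers from $\mathcal N(0,Q)$ if and only if*
$$\sum_n\frac{\rho_n}{\log(n+1)}<\infty.$$
*If this condition fails, some law in $\mathcal P(C)$ decouples from $\mathcal N(0,Q)$.*

The logarithm comes from the cost of searching for a signal. White noise on $N$ modes conceals a signal of energy $o(\log N)$ whose direction is sufficiently spread out. The denoiser $\mathbb E[X_1\mid X_t]$ then takes values in the Cameron–Martin space even if $X_1$ never does. Above the threshold, the data can be decoded from $X_t$ at a time $t<1$, and trajectories must branch to acquire that information.

### 3.3 The best Gaussian noise

For positive nonincreasing $a_n$, let $\mathcal E(a)=\{x:\sum x_n^2/a_n^2\le1\}$.

**Theorem 4.**

(a) *Every law on $\mathcal E(a)$ is a.e. rectifiable from some centered Gaussian measure on $\mathcal H$ if and only if*
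$$\sum_n\frac{a_n^2}{\log(n+1)}<\infty.$$

(b) *Let $\lambda_n$ be nonincreasing. Every law in $\mathcal P(C)$ is rectifiable up to outliers from some centered Gaussian measure on $\mathcal H$ if and only if*
$$\sum_n\sqrt{\frac{\lambda_n}{\log(n+1)}}<\infty.$$
*In that case the single noise with spectrum $q_n=\sqrt{\lambda_n/\log(n+1)}$ works for the whole class.*

*In both parts, if the series diverges, one law in the class decouples from every centered Gaussian measure on $\mathcal H$.*

In the negative statements, the noise may depend on the data law and need not be diagonal. In the positive cases of Theorems 3 and 4, we also prove that the flows discretized in an eigenbasis of the noise converge in probability to $\Phi(X_0)$, uniformly on $[0,1]$. In parts (b), this applies to the conditioned laws.

### 3.4 Arbitrary noise

The framework of [20] permits non-Gaussian noise and dependent couplings. The next theorem shows that an obstruction remains.

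**Theorem 5.** *Let $\kappa>0$. For each law $\mu$ described below and every noise law $\nu$ on $\mathcal H$, no coupling that is absolutely continuous with respect to $\nu\otimes\mu$ is a.e. rectifiable.*

(a) *$\mathcal H=L^2((0,1)^d)$ with $d\ge2$, and $\mu$ is the law of $\varphi+\kappa\mathbf 1_{D+U}$. Here $D$ is a fixed closed ball, $U$ has a density, $D+U\subset(0,1)^d$, and $\varphi$ is a random continuous background, which may depend on $U$.*

(b) *$\lambda_n\ge\kappa^2/(n^2\log(n+1))$ for all $n$, and $\mu\in\mathcal P(C)$ is the law constructed in Appendix A.5.*

The admissible couplings include the independent coupling and entropic optimal transport. They also include minibatch optimal transport, whose density is at most the batch size.

## 4 Connections to other functional models

A nonlinear interpolation $\alpha_tX_1+\beta_tX_0$ equals $(\alpha_t+\beta_t)X_{r(t)}$, where $r=\alpha/(\alpha+\beta)$. Suppose that the schedules are $C^1$, that $\alpha+\beta>0$, and that $r$ is an increasing diffeomorphism of $[0,1]$. Then the same rescaling and time change identify the solutions of the two ODEs. Our thresholds thus also hold for such paths, including the trigonometric variance-preserving path.

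### 4.1 Comparison with the Cameron–Martin condition

| Spectrum | Cameron–Martin condition | Exact condition |
|---|---|---|
| Prescribed noise, $\rho_n=n^{-1}\log^{-p}(n+1)$ | $p>1$ | $p>0$ |
| Chosen noise, $\lambda_n=n^{-2}\log^{-p}(n+1)$ | $p>2$ | $p>1$ |

*Table 1: Thresholds for $\mathcal P(C)$. By Theorem 5(b), the last threshold cannot be improved by non-Gaussian noise.*

For a concrete example, let $X_1=\sum\epsilon_n\sqrt{\lambda_n}e_n$, where the $\epsilon_n$ are any centered, pairwise uncorrelated signs and $\lambda_n=n^{-2}\log^{-2}(n+1)$. Theorem 3(a) applies with $q_n=n^{-1}\log^{-3/2}(n+1)$.

Yet for every trace-class covariance $Q'$, almost surely $X_1\notin Q'^{1/2}\mathcal H$. To see this, put $\epsilon^N=\sum_{n\le N}\epsilon_ne_n$. Then $\langle\epsilon^N,X_1\rangle\to\infty$. On the other hand, $\mathbb E\|Q'^{1/2}\epsilon^N\|^2\le\operatorname{Tr}Q'$, so $\liminf\|Q'^{1/2}\epsilon^N\|<\infty$ almost surely. Functional rectified flow therefore reaches data that no choice of noise brings within the Cameron–Martin theory.

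### 4.2 Comparison with spectral design rules

For Gaussian targets it suffices that the noise be as rough as the data [4]. Theorem 3 shows that no such rule holds for general data.

On the torus $\mathbb T^d$, a spectral ratio of order $|k|^{-\gamma}$ gives $\rho_n\asymp n^{-\gamma/d}$, so a guarantee holds exactly when $\gamma>d$. The admissibility exponent of [3], derived there as a sufficient condition, is thus necessary in the worst case. Likewise, all laws on the unit ball of $H^\alpha(\mathbb T^d)$ are a.e. rectifiable from Gaussian noise in $L^2$ exactly when $\alpha>d/2$.

## 5 Conclusion, limitations and broader impact

We have found the exact spectral conditions under which functional rectified flow is guaranteed to be a deterministic sampler. The Cameron–Martin hypothesis can be weakened by a logarithmic factor and no further.

The results have several limitations.

* The thresholds concern classes of laws. Individual laws beyond them, such as Gaussian ones, can be rectifiable.
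* We do not know whether removing outliers is necessary in Theorems 3(b) and 4(b). Parts (a) require no removal.
* Our flow maps are measurable, and we do not claim that they are continuous.
* For non-Gaussian noise we prove ill-posedness rather than decoupling, and sharpness only for spectra $n^{-\alpha}\log^{-p}n$.
* Theorems 4 and 5 keep the noise in the space of the data. For bounded data, white noise in a larger space avoids the obstruction [4, 16].

This work is theoretical and concerns exact velocities. Its practical use is to indicate when samples drawn from one seed can be expected to agree across resolutions.

## A Proofs

For a sequence $y$, we write $y^N$ for its truncation to the first $N$ coordinates and $|y|$ for its possibly infinite $\ell^2$ norm. The product $y\cdot y'=\sum y_ny_n'$ is bilinear. We often use the time variable $s=t/(1-t)$, so that $X_t/(1-t)=X_0+sX_1$.

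### A.1 A sufficient condition for rectifiability

Let $Q=\operatorname{diag}(q_n)$ be trace class with $q_n>0$, and let $Q^{-1/2}x$ denote the sequence $(x_n/\sqrt{q_n})$. Put $I_0=\{1\}$ and $I_k=\{n:2^{k-1}<n\le2^k\}$ for $k\ge1$.

**Proposition 6.** *Let $\xi=Q^{-1/2}X_1$. Suppose there are constants $K$ and $r_N$ such that*

* (P1) *$|\xi^N|\le r_N$ almost surely for every $N$, and $r_N^2=o(\log N)$;*
* (P2) *$\mathbb E(\xi\cdot h)^2\le K2^{-k/2}|h|^2$ for every $k$ and every real $h$ supported in $I_k$.*

*Then the law of $X_1$ is a.e. rectifiable from $\mathcal N(0,Q)$. Moreover, if $P_N$ projects onto the first $N$ coordinates, the discretized flows started at $P_NX_0$ satisfy $\sup_t\|Z_t^N-\Phi_t(X_0)\|\to0$ in probability.*

**Proof.** We may assume that $r_N$ is nondecreasing and at least 1. The sequence $W=Q^{-1/2}X_0$ is standard Gaussian. For $s\in\mathbb C$, $w\in\mathbb R^{\mathbb N}$ and $p\in\mathbb C^{\mathbb N}$, define

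$$F_s^N(w,p)=\mathbb E_\xi\exp\Big(\xi^N\cdot(sw+p)-\tfrac{s^2}2|\xi^N|^2\Big),$$
$$\mathcal K_R=\{p:|p^N|\le Rr_N\text{ for all }N\}.$$

Note that $F_s^N(w+h,p)=F_s^N(w,p+sh)$.

**1. Uniform convergence.** Let $W'$ be an independent copy of $W$, and set

$$\Psi_s^N=\mathbb E_\xi\exp\Big(\xi^N\cdot(sW+W')-\tfrac{1+s^2}2|\xi^N|^2\Big).$$

This is an entire function of $s$ and a martingale in $N$. Let $\xi'$ be an independent copy of $\xi$ and let $\theta=1+|s|^2$. Gaussian integration gives $\mathbb E|\Psi_s^N|^2=\mathbb E\exp(\theta\,\xi^N\cdot\xi'^N)$.

Write $r=r_{2^k}$, so that $r^2=o(k)$. Orthogonality of martingale increments, the mean value theorem, (P1) and (P2) give

$$\mathbb E\big|\Psi_s^{2^k}-\Psi_s^{2^{k-1}}\big|^2\le\theta e^{\theta r^2}\,\mathbb E\Big|\sum_{n\in I_k}\xi_n\xi_n'\Big|\le\theta e^{\theta r^2}r\sqrt K\,2^{-k/4}=O(2^{-k/5}).\tag{2}$$

Fix an integer $S\ge1$ and put

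$$\Delta_k(W)^2=\mathbb E_{W'}\sup_{|s|\le S}\max_{N\in I_k}\big|\Psi_s^N-\Psi_s^{2^{k-1}}\big|^2.$$

By Cauchy's formula, an entire function is bounded on $|s|\le S$ by twice the mean of its modulus on $|s|=2S$. Together with Doob's inequality and (2), this gives $\mathbb E\Delta_k^2=O(2^{-k/5})$. By Borel–Cantelli, $\Delta_k=O(2^{-k/11})$ almost surely.

For $L\ge N$, Gaussian integration also gives

$$F_s^N(W,p)=\mathbb E_{W'}\Big[\Psi_s^N\exp\big(p^L\cdot W'-\tfrac12p^L\cdot p^L\big)\Big].$$

The exponential has $L^2$ norm $e^{|p^L|^2/2}$. Take $L=2^k$. For $N\in I_k$, $|s|\le S$ and $p\in\mathcal K_R$, Cauchy–Schwarz yields

$$\big|F_s^N(W,p)-F_s^{2^{k-1}}(W,p)\big|\le\Delta_k\,e^{R^2r^2/2}=O(2^{-k/12}).$$

Let $\Omega$ be the Borel set of $w$ for which $F^N$ converges uniformly on $\{|s|\le S\}\times\mathcal K_R$ for all $S$ and $R$, and call the limit $F$. We have shown that $W\in\Omega$ almost surely. The set $\Omega$ is invariant under changes of finitely many coordinates. For $w\in\Omega$, the functions $F^N$ are uniformly bounded on each of these sets.

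**2. Positivity.** For real $s$ and real $p\in\mathcal K_R$, Cauchy–Schwarz gives

$$F_s(w,0)^2\le F_s(w,p)\,F_s(w,-p).\tag{3}$$

Hence, for finitely supported $h$, $F_s(w+h,0)$ vanishes if and only if $F_s(w,0)$ does. So

$$s_0(W)=\inf\{s\ge0:F_s(W,0)=0\}$$

is a tail variable, and it is almost surely constant. If the constant were finite, continuity in $s$ would give $F_{s_0}(W,0)=0$ almost surely. This is impossible, because $F_{s_0}^N(W,0)$ has mean one and is bounded in $L^2$ by (2).

Call $w\in\Omega$ *good* if $s_0(w)=\infty$. For good $w$, (3) shows that $F_s(w,p)$ is bounded away from zero for $s\in[0,S]$ and real $p\in\mathcal K_R$. The same holds for $F^N$, uniformly in $N$. For large $N$ this follows from uniform convergence, and for each remaining $N$ from positivity and compactness.

**3. The velocity.** For $s\ge0$ let $m_s^N(y)=\nabla_p\log F_s^N(y,0)$. By Bayes' formula,

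$$m_s^N(W+s\xi)=\mathbb E[\xi^N\mid W^N+s\xi^N].$$

Every value of $m_s^N$ is a weighted average of $\xi^N$ and so lies in $\mathcal K_1$. Also, $m_s^N(w+h)=(\nabla_p\log F_s^N)(w,sh)$.

Fix a good $w$. The set $\mathcal K_{R+2}$ contains the complex $\ell^2$ ball of radius 2 around each point of $\mathcal K_R$. Cauchy's estimates therefore show that, on $\mathcal K_R$, the gradients of $F^N$ are bounded and converge uniformly in $\ell^2$, and the Hessians are bounded in operator norm.

Combine this with Step 2 and the convexity of $\mathcal K_S$. For $s\in[0,S]$ and real $h,h'\in\mathcal K_S$, we obtain

$$|m_s^N(w+h)|\le\Lambda,\qquad|m_s^N(w+h)-m_s^N(w+h')|\le\Lambda|h-h'|,\tag{4}$$

where $\Lambda=\Lambda(w,S)$ does not depend on $N$. Moreover, $m_s^N(w+h)$ converges in $\ell^2$, uniformly in these $(s,h)$.

For any $y$, define $m_s(y)$ as the $\ell^2$ limit of $m_s^N(y)$ if it exists, and as zero otherwise. This map is Borel, takes values in $\mathcal K_1$, and satisfies (4).

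Since $s\xi\in\mathcal K_S$ for $s\le S$, the limit exists almost surely at $y=W+s\xi$. By martingale convergence in each coordinate, it equals $\mathbb E[\xi\mid W+s\xi]$. Hence a version of the expected velocity is

$$v(t,x)=\frac{Q^{1/2}m_s\big(Q^{-1/2}x/(1-t)\big)-x}{1-t},\qquad t<1.$$

**4. The flow.** Substitute $z(t)=(1-t)Q^{1/2}(w+h_s)$. On $[0,1)$, equation (1) becomes, coordinatewise,

$$h_s=\int_0^sm_r(w+h_r)\,dr.\tag{5}$$

Let $w$ be good. Since $m$ takes values in $\mathcal K_1$, every solution of (5) stays in $\mathcal K_S$ for $s\le S$. By (4) it is bounded in $\ell^2$ there, and Gronwall's inequality gives uniqueness.

The field $m_s^N$ is bounded and globally Lipschitz on $\mathbb R^N$ for $s\le S$, because its derivative is $s$ times a covariance of the bounded vector $\xi^N$. So (5) with $m^N$ in place of $m$ has a unique solution $h^N$, which also stays in $\mathcal K_S$. By uniqueness this solution describes the discretized flow, and thus $W^N+h_s^N\overset d=W^N+s\xi^N$.

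By (4), the uniform convergence of $m^N$ and Gronwall's inequality, $h^N$ converges in $C([0,S];\ell^2)$ to a solution $h$ of (5). Therefore $Z_t=(1-t)(X_0+Q^{1/2}h_s)$ is a Borel function of $X_0$, solves (1) on $[0,1)$, and has the law of $X_t$.

Finally, Jensen's inequality bounds the expected length of $Z$ on $[T,1)$ by $(1-T)\mathbb E\|X_1-X_0\|$. The same bound holds for every $Z^N$. So $Z$ extends to a solution on $[0,1]$ with $Z_1\overset d=X_1$. The almost sure uniform convergence on each $[0,T]$ then gives uniform convergence in probability on $[0,1]$. ∎

### A.2 Technical lemmas

Put $N_j=2^{2^j}$ and $B_j=\{n:N_j\le n<N_{j+1}\}$. A *word of level $j$* is a binary string of length $6\cdot2^j$. There are $M_j=N_j^6$ such words.

**Lemma 7 (Codebooks).** *Let $j$ exceed an absolute constant, and let $\pi$ be a probability vector on $B_j$ with $\max\pi_n\le N_j^{-1/4}$. There are vectors $\sigma_c\in\{\pm1\}^{B_j}$, indexed by the words of level $j$, such that*

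* (C1) *$M_j^{-1}\sum_c\sigma_c\sigma_c^{\top}\preceq2I$;*
* (C2) *the unit vectors $f_c=(\sqrt{\pi_n}\,\sigma_{c,n})_{n\in B_j}$ satisfy $|f_c\cdot f_{c'}|\le4^{-j}$ for $c\ne c'$;*
* (C3) *for every $w\in\mathbb R^{B_j}$, fewer than $N_j^2$ words satisfy $|\sigma_c\cdot w|>6\cdot2^{j/2}|w|$.*

**Proof.** Choose all signs independently and uniformly. We show that each property fails with probability tending to zero as $j\to\infty$.

The expected squared Hilbert–Schmidt distance between the matrix in (C1) and $I$ is at most $|B_j|^2/M_j\le N_j^{-2}$. By Hoeffding's inequality, (C2) fails with probability at most $2M_j^2\exp(-16^{-j}N_j^{1/4}/2)$.

For (C3), put $k=N_j^2\ge|B_j|$. Let $V$ be a signed sum of the $\sigma_c$ over $k$ distinct words. Its coordinates are independent and satisfy $\mathbb Ee^{V_n^2/(4k)}\le\sqrt2$. Hence

$$\mathbb P\big(|V|>6k2^{j/2}\big)\le2^{k/2}e^{-9k2^j}.$$

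There are at most $(2M_j)^k=2^{k(1+6\cdot2^j)}$ such sums, so with probability tending to one all of them have norm at most $6k2^{j/2}$. If $k$ words satisfied the inequality in (C3), their sum with matching signs would violate this bound. ∎

The next lemma builds a random sequence that puts energy $2^j$ into a sparse random set of blocks $B_j$.

**Lemma 8 (Intermittent codes).** *Let $\beta_n>0$ be nonincreasing with $\sum\beta_n=\infty$. Put $b_n=\min(\beta_n,n^{-1/2})$ and $\tau_j=\sum_{n\in B_j}b_n$. There are disjoint finite sets of levels $J_1,J_2,\dots$, with $T_i=\sum_{j\in J_i}\tau_j\ge16^i$, and step functions $\eta_i:[0,1)\to\ell^2$ with the following properties.*

1. *For each $i$, $[0,1)$ is divided into intervals indexed by $j\in J_i$ and the words $c$ of level $j$. The interval $(j,c)$ has length $\tau_j/(T_iM_j)$. On it, $\eta_i=\pm2^{j/2}f_c$, where $f_c$ is given by Lemma 7 with $\pi_n=b_n/\tau_j$. We denote the level of the interval containing $u$ by $j_i(u)$.*
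2. *If $u\ne u'$, then $\eta_i(u)\cdot(\eta_i(u)-\eta_i(u'))\ge2^{j_i(u)-1}$ for all large $i$.*
3. *Let $U$ be uniform on $[0,1)$ and $|\gamma_i|\le2^i$. Then $\zeta=\sum_i\gamma_i\eta_i(U)$ is centered, and for finitely supported $h$,*
$$\mathbb E(\zeta\cdot h)^2\le\sum_n b_n\log(n+1)\,h_n^2.$$

**Proof.** We have $\sum b_n=\infty$. Otherwise monotonicity would give $nb_n\to0$, and hence $b_n=\beta_n$ for large $n$.

Discard the levels with $\tau_j<2^{-j}$ and finitely many small levels. The remaining $\tau_j$ still have infinite sum, and their weights satisfy $\pi_n\le2^jN_j^{-1/2}\le N_j^{-1/4}$. Group these levels consecutively into sets $J_i$ with $T_i\ge16^i$, and divide $[0,1)$ as in property 1.

Choose the signs inductively. Take a finite partition into intervals on which $\eta_1,\dots,\eta_{i-1}$ and the pair $(j,c)$ of stage $i$ are constant. Give $\eta_i$ the sign $+$ on the left half of each interval and the sign $-$ on the right half.

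The interval lengths tend to zero with $i$, so distinct points eventually have different pairs $(j,c)$. Different levels have disjoint supports, and (C2) applies within a level. This proves property 2.

The choice of signs makes the vectors $\eta_i(U)$ centered and mutually uncorrelated. The covariance of $\eta_i(U)$ is block diagonal, and by (C1) its block on $B_j$ is at most $(2/T_i)\operatorname{diag}(2^jb_n)$. Property 3 follows, since $2^j\le\log(n+1)$ on $B_j$ and $2\cdot4^i\le T_i$. ∎

**Lemma 9 (Decoupling).** *Let $X_0\sim\nu$ be centered Gaussian. For each $j$, let $\mathcal L_j$ be a set of at most $2M_j$ continuous linear functionals $\ell$ with $\operatorname{Var}\ell(X_0)\le2^{-j}$. Put*
$$\|y\|_*=\sup_j\sup_{\ell\in\mathcal L_j}|\ell(y)|.$$
*Let $x:[0,1)\to\mathcal H$ be Borel and integrable. Suppose that $\|x(u)-x(u')\|_*=\infty$ for all distinct $u,u'$ in a set of full measure. Then the law of $x(U)$ decouples from $\nu$.*

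**Proof.** The union bound $\mathbb P(\|X_0\|_*>r)\le\sum_j4M_j\exp(-r^22^{j-1})$ shows that $\mathbb E\|X_0\|_*<\infty$.

The map $x$ is injective on a Borel set of full measure. So the law of $x(U)$ has no atoms, and it is carried by a Borel set $G$ whose distinct points are at infinite $\|\cdot\|_*$-distance. Let $X_1$ be independent of $X_0$, with this law conditioned on any set of positive measure.

Let $P_N\to I$ strongly. We allow $P_N=I$, so that the argument covers both parts of Definition 2. If $v^N$ is the discretized velocity, then $g^N(r,y)=y-rv^N(r,y)$ is a version of $\mathbb E[P_NX_0\mid P_NX_r=y]$. Differentiating $Z_r^N/r$ gives, for $0<t<1$,

$$Z_t^N-tZ_1^N=t\int_t^1g^N(r,Z_r^N)\,\frac{dr}{r^2}.$$

Let $\|\cdot\|_{\mathcal F}$ be the maximum of $|\ell|$ over a finite set $\mathcal F$ of our functionals. Since $Z_r^N\overset d=P_NX_r$, Jensen's inequality gives

$$\mathbb E\|Z_t^N-tZ_1^N\|_{\mathcal F}\le\mathbb E\|P_NX_0\|_{\mathcal F}\longrightarrow\mathbb E\|X_0\|_{\mathcal F}\le\mathbb E\|X_0\|_*.$$

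The laws of $(Z_t^N,Z_1^N)$ are tight, because their marginals converge to the laws of $X_t$ and $X_1$. By lower semicontinuity, and then monotone convergence in $\mathcal F$, every limit point is carried by

$$\Gamma_t=\{(y,x):x\in G,\ \|y-tx\|_*<\infty\}.$$

Each $y$ has at most one partner $x$ in $\Gamma_t$. A law on $\Gamma_t$ is therefore determined by its first marginal. The law of $(X_t,X_1)$ is carried by $\Gamma_t$, so $(Z_t^N,Z_1^N)$ converges in law to $(X_t,X_1)$.

Finally, $\mathbb E\|Z_t^N-Z_0^N\|\le t\,\mathbb E\|X_1-X_0\|$ for all $N$. Letting $t\downarrow0$ shows that $(Z_0^N,Z_1^N)$ converges in law to $(X_0,X_1)$. ∎

The last lemma handles arbitrary noise. A sample of noise can imitate a feature of the data at only countably many amplitudes, whereas the interpolation passes through a continuum of amplitudes.

**Lemma 10 (Countable features).** *Let $U$ be a Borel map from $\mathcal H$ to a Polish space $\mathsf U$ whose law under $\mu$ has no atoms. Let $\mathcal J\subset\mathcal H\times\mathsf U\times(0,\infty)$ be Borel, with countable sections $\mathcal J(y)$. Suppose that for every $w\in\mathcal H$, for $\mu$-almost every $x$, and for all $s>0$:*

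* (F1) *$(U(x),s)\in\mathcal J(w+sx)$;*
* (F2) *every $(u',s')\in\mathcal J(w+sx)$ with $u'\ne U(x)$ belongs to $\mathcal J(w)$.*

*Then, for every $\nu$, no coupling absolutely continuous with respect to $\nu\otimes\mu$ is a.e. rectifiable.*

**Proof.** We use the Lusin–Novikov theorem [12]: a Borel set with countable sections has a Borel projection and admits a Borel selection.

For each $w$, only countably many amplitudes occur in $\mathcal J(w)$. By Fubini's theorem, for almost every $s$, the amplitude $s$ does not occur in $\mathcal J(w)$ for $\nu$-almost every $w$. For such $s$, (F1) and (F2) show that $U(x)$ is the only $u$ with $(u,s)\in\mathcal J(w+sx)$. This holds for $(\nu\otimes\mu)$-almost every $(w,x)$, and hence almost surely under the given coupling. Thus $U(X_1)$ is a function of $X_t$ for almost every $t$.

Suppose that the coupling is a.e. rectifiable, with version $v$ and map $\Phi$. Let $E=\{U(X_1)\in A\}$ have positive probability, where $A\subset\mathsf U$ is open. Since $E$ is determined by $X_t$ for almost every $t$, the field $v$ is also a version for the coupling conditioned on $E$.

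A weak rectified flow $Z$ of the conditioned coupling has initial law absolutely continuous with respect to $\nu$. Uniqueness forces $Z=\Phi(Z_0)$. Hence $\Phi_1(X_0)$ and $X_1$ have the same law given $E$, and so $U(\Phi_1(X_0))\in A$ almost surely on $E$.

Letting $A$ range over a countable base gives $U(X_1)=U(\Phi_1(X_0))$ almost surely. But this event is $(\nu\otimes\mu)$-null, because the law of $U$ has no atoms. This contradicts absolute continuity. ∎

### A.3 Proof of Theorem 3

**Sufficiency.** Either condition, together with monotonicity, gives $\rho_n=O(\log(n+1)/n)$. Thus (P2) holds for every law in $\mathcal P(C)$, and it still holds after conditioning on a set of positive measure.

In (a), (P1) follows from $|\xi^N|^2\le\sum_{n\le N}\rho_n$.

In (b), choose positive $g_n=o(\log n)$ with $\sum\rho_n/g_n<\infty$, and let

$$A_R=\Big\{x:\sum_n\frac{x_n^2}{q_ng_n}\le R\Big\}.$$

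By Markov's inequality, $\mu(A_R)\to1$ as $R\to\infty$. On $A_R$ we have $|\xi^N|^2\le R\max_{n\le N}g_n=o(\log N)$. Proposition 6 applies in both cases.

For necessity we may assume that $\rho_n$ is nonincreasing. Indeed, if $\rho_n\not\to0$, we place the data on infinitely many coordinates where $\rho_n\ge\varepsilon$, and lower $\lambda_n$ to $\varepsilon q_n$ there. The other coordinates play no role below.

**Necessity in (b).** Apply Lemma 8 with $\beta_n=\rho_n/\log(n+1)$, and set

$$x(u)=Q^{1/2}\sum_i2^i\eta_i(u).$$

By property 3, $x(U)\in\mathcal H$ almost surely, and its law belongs to $\mathcal P(C)$.

Consider the functionals $\ell_{i,u}(y)=2^{-j}\eta_i(u)\cdot Q^{-1/2}y$, where $j=j_i(u)$. Each involves finitely many coordinates and has variance $2^{-j}$ under the noise. There are at most $2M_j$ of them at level $j$. For $u\ne u'$, property 2 gives $\ell_{i,u}(x(u)-x(u'))\ge2^{i-1}$ for all large $i$. Lemma 9 shows that the law decouples.

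**Necessity in (a).** Put $b_n=\min(\rho_n,n^{-1/2})$ and $\tau_j=\sum_{n\in B_j}b_n$. Suppose $\tau_j=o(2^j)$. Then $\sum_{n\le N}b_n=o(\log N)$, and monotonicity gives $b_n=\rho_n$ for large $n$, so the condition in (a) holds. Hence, when that condition fails, there are $\delta>0$ and an infinite set $J$ of large levels with $\tau_j\ge\delta2^j$.

For $j\in J$, take the vectors $f_c$ of Lemma 7 with $\pi_n=b_n/\tau_j$, and put $L_j=(1-1/j)\sqrt{\delta2^j}$. Let $\xi'$ have independent blocks, uniform on $\{\pm L_jf_c\}$ for $j\in J$ and zero elsewhere. Define

$$s_*=\sqrt{12\ln2/\delta},\qquad l_j=s_*L_j=(1-1/j)\sqrt{2\ln M_j}.$$

The density of block $j$ of $W+s_*\xi'$ with respect to the standard Gaussian is the average of $\exp(l_jf\cdot W-l_j^2/2)$ over the $2M_j$ vectors $f=\pm f_c$. Multiply each term by $\mathbf 1\{f\cdot W\le l_j+j\}$. The truncated average has mean $\mathbb P(\mathcal N(0,1)\le j)\to1$. By (C2), its second moment is at most

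$$M_j^{-1}e^{l_j^2/2+jl_j}+e^{4^{-j}l_j^2}.$$

This tends to 1, because $\ln M_j-l_j^2/2\ge j^{-1}\ln M_j$ and $l_j=O(2^{j/2})$. The densities therefore converge to 1 in $L^1$. After thinning $J$, the laws of $W+s_*\xi'$ and $W$ are within total variation distance $1/2$.

For $s>s_*$, the laws of $W+s\xi'$ and $W$ are mutually singular. To see this, consider

$$\limsup_{j\in J}\ \frac{\max_c|f_c\cdot y|}{\sqrt{2\ln M_j}}.$$

By Borel–Cantelli, this is almost surely at most 1 for $y=W$, and at least $s/s_*$ for $y=W+s\xi'$.

Let $X_1$ equal $0$ or $Q^{1/2}\xi'$ according to an independent fair coin. Since $L_j^2\le\tau_j$, we have $|\xi'_n|\le\sqrt{b_n}$, and (C1) shows that the law of $X_1$ is in $\mathcal P_b(C)$.

Write $\nu=\mathcal N(0,Q)$ and $t_*=s_*/(1+s_*)$. By singularity, the event $\{X_1=0\}$ is determined by $X_t$ for $t>t_*$. So every version satisfies $v(t,(1-t)y)=-y$ for almost every $t>t_*$ and $\nu$-almost every $y$. By Fubini's theorem, $t\mapsto(1-t)y$ solves the ODE on $[t_*,1]$ for all $y$ in a Borel set $Y$ with $\nu(Y)=1$.

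Suppose that the law were a.e. rectifiable. Then $\Phi_{t_*}(X_0)/(1-t_*)$ has the law of $X_0+s_*X_1$, and so lies in $Y$ with probability at least $3/4$. On this event, uniqueness forces $\Phi_1(X_0)=0$. This contradicts $\mathbb P(X_1=0)=1/2$. ∎

### A.4 Proof of Theorem 4

**Sufficiency in (a).** Choose positive $g_n=o(\log n)$ with $\sum a_n^2/g_n<\infty$. Let $\Sigma_k$ be the second moment matrix of the coordinates of $X_1$ in $I_k$. Define $Q$ to be block diagonal, with blocks

$$Q_k=\operatorname{diag}(a_n^2/g_n)_{n\in I_k}+2^{k/2}\Sigma_k.$$

Monotonicity gives $a_n^2=O(\log(n+1)/n)$. Hence $\operatorname{Tr}\Sigma_k\le\max_{n\in I_k}a_n^2=O((k+1)2^{-k})$, and $Q$ is trace class.

Rotate the basis within each $I_k$ so that $Q$ is diagonal. Then (P2) follows from $Q_k^{-1/2}\Sigma_kQ_k^{-1/2}\preceq2^{-k/2}I$. In the original basis we have $Q_k^{-1}\preceq\operatorname{diag}(g_n/a_n^2)$, so

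$$|\xi^{2^k}|^2\le\max_{n\le2^k}g_n=o(k).$$

This gives (P1), and Proposition 6 applies.

**Sufficiency in (b).** The proposed $q_n$ are nonincreasing and summable, and $\rho_n=q_n\log(n+1)$. Thus $\sum\rho_n/\log(n+1)<\infty$ and $\rho_n=O(\log(n+1)/n)$. These are the only two facts used in the sufficiency proof of Theorem 3(b).

**Necessity.** Apply Lemma 8 with $\beta_n=a_n^2/\log(n+1)$ in (a), and with $\beta_n=\sqrt{\lambda_n/\log(n+1)}$ in (b). Define

$$x_n(u)=\sqrt{b_n}\sum_i2^{-i}\eta_{i,n}(u).$$

The map $x$ is bounded in $\mathcal H$, because $2^jb_n\le2^jN_j^{-1/2}$ on $B_j$. Since $|\eta_i(u)|^2=2^{j_i(u)}$, we have

$$\sum_n\frac{x_n(u)^2}{\beta_n\log(n+1)}\le\sum_i4^{-i}<1.$$

By property 3, $x(U)$ is centered with covariance at most $\operatorname{diag}(\beta_n^2\log(n+1))$. Its law therefore belongs to the required class in both cases.

Now let $X_0\sim\mathcal N(0,Q)$, where $Q$ is any trace-class covariance. If $u$ lies in the interval $(j,c)$ of stage $i$, put

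$$\ell_{i,u}(y)=4^i2^{-j}\sum_{n\in B_j}\frac{\eta_{i,n}(u)\,y_n}{\sqrt{b_n}}=\pm\frac{4^i}{\sqrt{2^j\tau_j}}\,\sigma_c\cdot y.$$

For $u\ne u'$, property 2 gives $\ell_{i,u}(x(u)-x(u'))\ge2^{i-1}$ for all large $i$. By property 1 and (C1),

$$\int_0^12^{j_i(u)}\operatorname{Var}\ell_{i,u}(X_0)\,du=\frac{16^i}{T_i}\sum_{j\in J_i}\frac1{M_j}\sum_c\langle Q\sigma_c,\sigma_c\rangle\le2\sum_{j\in J_i}\sum_{n\in B_j}\langle Qe_n,e_n\rangle.$$

The sum over $i$ is at most $2\operatorname{Tr}Q$. Hence, for almost every $u$, we have $\operatorname{Var}\ell_{i,u}(X_0)\le2^{-j_i(u)}$ for all large $i$. Let $\mathcal L_j$ consist of the functionals of level $j$ that satisfy this variance bound. Lemma 9 shows that the law of $x(U)$, which does not depend on $Q$, decouples from $\mathcal N(0,Q)$. ∎

### A.5 Proof of Theorem 5

We verify the hypotheses of Lemma 10. They are preserved when the data are multiplied by a positive constant, so we take $\kappa=1$.

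**Part (a).** Let $y\in L^2((0,1)^d)$. A point $z$ is a *jump point* of $y$ if, as $r\downarrow0$, the functions $y(z+r\,\cdot)$ converge in $L^1$ of the unit ball to a function taking two distinct constant values on two complementary half-balls. Let $[y](z)$ be the absolute difference of these values, and set $[y](z)=0$ at all other points. The rescaled functions depend continuously on $(y,z,r)$, so $(y,z)\mapsto[y](z)$ is Borel.

Let $\mathsf U=\{u:D+u\subset(0,1)^d\}$. Declare $(u,s)\in\mathcal J(y)$ if $[y]=s$ almost everywhere on the sphere $\partial D+u$, with respect to surface measure. This defines a Borel set.

By [6, Theorem 1.2], the jump points of any locally integrable function are covered by countably many Lipschitz graphs of dimension $d-1$. They thus form a set of $\sigma$-finite $(d-1)$-dimensional Hausdorff measure. Distinct spheres meet in a null set, so $\mathcal J(y)$ is countable.

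For a data point $x=\varphi+\mathbf 1_{D+u}$, we have $\mathcal J(x)=\{(u,1)\}$. The position is therefore a Borel function of the data, and its law has no atoms.

Fix $w\in L^2$. By the Lebesgue differentiation theorem and Fubini's theorem, for almost every $u$, almost every point of $\partial D+u$ is a Lebesgue point of $w$. At such points $[w+sx]=s$. Since $U$ has a density, this proves (F1). Off the sphere $\partial D+u$, the function $x$ is continuous, so $[w+sx]=[w]$ there. This proves (F2).

**Part (b).** We may assume $\lambda_n=1/(n^2\log(n+1))$. Put $\tau_j=\sum_{n\in B_j}\sqrt{\lambda_n}$. Since $\sum_{n\in B_j}1/n\ge2^j\ln2$ and $\log(n+1)\le2^{j+1}$ on $B_j$, we have $\tau_j\ge2^{j/2}/3$. Apply Lemma 7 with $\pi_n=\sqrt{\lambda_n}/\tau_j$ for all $j\ge j_0$, where $j_0$ is large.

For $u\in\mathsf U=\{0,1\}^{\mathbb N}$, let $c_j(u)$ be the prefix of $u$ of length $6\cdot2^j$. Let $\epsilon_j(u)=\pm1$ be given by the next bit. Define

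$$x(u)=\sum_{j\ge j_0}\epsilon_j(u)\sum_{n\in B_j}\sqrt{\lambda_n/2}\;\sigma_{c_j(u),n}\,e_n,$$

and let $\mu$ be the law of $x(U)$ for uniform $U$. The signs make the blocks centered and uncorrelated, so $\mu\in\mathcal P(C)$ by (C1).

For a word $c$ of level $j$, let $\ell_c(y)=\sqrt2\,\sigma_c\cdot y/\tau_j$. By (C2),

$$|\ell_{c_j(u)}(x(u))|=1,\qquad|\ell_c(x(u))|\le4^{-j}\quad\text{for }c\ne c_j(u).\tag{6}$$

In particular, $u$ is a Borel function of $x(u)$.

Call a word of level $j$ a *sibling* of $c_j(u)$ if it extends $c_{j-1}(u)$ and differs from $c_j(u)$. Declare $(u,s)\in\mathcal J(y)$ if, as $j\to\infty$,

$$|\ell_{c_j(u)}(y)|\to s\qquad\text{and}\qquad\max_{c\text{ sibling of }c_j(u)}|\ell_c(y)|\to0.$$

This is a Borel condition. When it holds, $c_j(u)$ is, for all large $j$, the unique maximizer of $|\ell_c(y)|$ among the extensions of $c_{j-1}(u)$. So $u$, and with it $s$, is determined by $y$ and a finite prefix. Thus $\mathcal J(y)$ is countable.

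Fix $w\in\mathcal H$, and let $w_{B_j}$ be its restriction to $B_j$. By (C3), fewer than $N_j^2$ words of level $j$ satisfy $|\ell_c(w)|>26\,|w_{B_j}|$. The probability that $c_{j-1}(U)$ is a prefix of one of them is at most $N_j^2/M_{j-1}=1/N_j$. Since $|w_{B_j}|\to0$, Borel–Cantelli shows that, almost surely, $|\ell_c(w)|\to0$ uniformly over the level-$j$ extensions $c$ of $c_{j-1}(U)$. Together with (6), this proves (F1).

Finally, let $u'\ne u$. For large $j$, no extension of $c_{j-1}(u')$ equals $c_j(u)$. By (6), adding $sx(u)$ then changes neither of the two limits associated with $u'$. This proves (F2). ∎
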